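# Optimal Local Estimation of Bidirectional Diffusion over Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an attributed graph and a seed node, the *bidirectional diffusion distribution* (BDD) of Zheng, Yang, and Xu scores each node by the expected attribute similarity between the endpoints of two random walks. Their algorithm LACA uses it to build local clusters in $O(1/\epsilon)$ time. However, similar attributes can occur anywhere in the graph, so it is unclear whether the BDD itself can be computed locally. We show that the accuracy bound stated for LACA fails for this reason.

This paper determines the local complexity of the BDD up to logarithmic factors. Let $\Gamma$ bound the ratio of the largest PageRank score to the average one. Estimating all BDD values of a seed within additive error $\epsilon$ takes $\tilde\Theta(\Gamma\epsilon^{-8/5})$ time with randomization and $\tilde\Theta(\Gamma\epsilon^{-8/3})$ time without it. Constant-factor estimates of the values above $\epsilon$ take $\tilde\Theta(\Gamma\epsilon^{-4/3})$ time. We also determine the dependence on the number of attributes. The main components are (i) a sharp inequality stating that every row of a symmetrically normalized nonnegative correlation matrix has $\ell_{4/3}$ norm at most one, (ii) a sampling algorithm that exploits this inequality, and (iii) one family of graphs that gives all three lower bounds.

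## I. Introduction

Local graph clustering asks for a cluster around a seed node at a cost that does not grow with the graph. Classic methods rank nodes by a diffusion score such as random walk with restart (RWR) [2]. They rely on a simple fact: the scores of a seed sum to one, so at most $1/\epsilon$ of them exceed $\epsilon$.

Purely topological scores suffer when links are missing or noisy. Zheng, Yang, and Xu [1] therefore introduced the BDD. It runs one walk from the seed and one from the target, and compares their endpoints by a *symmetric normalized attribute similarity* (SNAS). Their algorithm LACA, built on this score, outperforms many baselines on real graphs.

The fact behind classic locality does not hold for the BDD. Rows of the SNAS matrix can have arbitrarily large sums, and their large entries can lie far from the seed. LACA avoids both issues by discarding all similarity outside the region reached by its first diffusion, which can change the score by a constant. This leaves a basic question: *can the BDD itself be computed at a cost independent of the graph size, and what is that cost?*

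We answer this question with an algorithm, CABE (capped averaging for BDD estimation), and matching lower bounds. First, we prove that SNAS rows are bounded in $\ell_{4/3}$, and in no $\ell_p$ with $p<4/3$. We then show that the large entries of a diffused SNAS row occupy a small volume. CABE can therefore afford to read all edges at large entries and to sample the remaining edges.

**Table I. Worst-case online time per seed, up to logarithmic factors.**

| Guarantee | Algorithm type | Time |
|---|---|---|
| Factor 2, plus additive $\epsilon$ | randomized | $\Gamma\min\{\epsilon^{-4/3},\ k^{1/4}\epsilon^{-1}\}$ |
| Additive $\epsilon$ | randomized | $\Gamma\min\{\epsilon^{-8/5},\ k^{1/3}\epsilon^{-4/3}\}$ |
| Additive $\epsilon$ | deterministic | $\Gamma\min\{\epsilon^{-8/3},\ k^{1/2}\epsilon^{-2}\}$ |

Table I summarizes the results. For cosine similarity, $k$ can be taken to be the number of attributes, and each bound is tight in $\Gamma$, $k$, and $\epsilon$ simultaneously. The upper bounds cover every undirected graph and both similarity functions of [1]. To our knowledge, they are the first accuracy guarantees for the BDD at a cost independent of the graph size. The lower bounds show that additive error $\epsilon$ in $O(1/\epsilon)$ time is impossible, even with two attributes and nearly equal degrees.

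## II. Problem Formulation

### A. Notations and Terminology

Let $G$ be a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. We write $d(v)$ for the degree of $v$, $u\sim v$ for adjacency, and $\mathsf{vol}(C)=\sum_{v\in C}d(v)$. Each node has a unit attribute vector in $\mathbb R^d$. Vectors are columns, inequalities and powers of vectors are entrywise, and $z_+=\max\{z,0\}$.

The transition matrix $P$ has $P_{uv}=1/d(u)$ for $u\sim v$. For a constant $\alpha\in(0,1)$, the RWR matrix is
$$\Pi=(1-\alpha)\sum_{\ell\ge0}\alpha^\ell P^\ell .$$
Let $\Gamma$ be a known upper bound on $\max_j\sum_t\Pi_{tj}$, which is $n$ times the largest PageRank score. Since $d(t)\Pi_{tj}=d(j)\Pi_{jt}$, the ratio of the maximum to the minimum degree is always a valid choice. With $\gamma=\Gamma/(\alpha(1-\alpha))$, we have
$$\alpha^\ell\sum_t(P^{\ell+1})_{tj}\le\gamma\qquad\text{for all }j\text{ and }\ell\ge0.\tag{1}$$
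Hidden constants depend only on $\alpha$, and $\tilde O$ hides powers of $\log(\Gamma/\epsilon)$.

### B. The SNAS and the BDD

Let $F$ be the $n\times n$ matrix of raw attribute similarities. We assume that $F$ is positive semidefinite and entrywise nonnegative, with unit diagonal. The SNAS matrix $S$ is given by
$$S_{ij}=\frac{F_{ij}}{\sqrt{R_iR_j}},\qquad R_i=\sum_jF_{ij}\ge1 .$$
Let $k$ be an upper bound on $\operatorname{tr}S=\sum_i1/R_i$. The matrix $S$ is positive semidefinite and similar to a stochastic matrix. Hence its eigenvalues lie in $[0,1]$, and $k\ge1$.

Both similarity functions of [1] fit this setting.

- For *cosine similarity*, $\operatorname{tr}S\le\operatorname{rank}F\le d$, so we may take $k=d$. The inner products must be nonnegative, as [1] also requires for its SNAS to lie in $[0,1]$.
- *Exponential cosine similarity* with sensitivity $\delta$ is positive semidefinite by the Schur product theorem. Rescaling it to unit diagonal leaves $S$ unchanged and gives $F_{ij}\ge e^{-2/\delta}$, so we may take $k=e^{2/\delta}$.

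For a seed $s$, the RWR vector $\pi$, the intermediate vector $\phi$, and the BDD vector $\rho$ are
$$\pi=\Pi^\top e_s,\qquad\phi=S\pi,\qquad\rho=\Pi\phi .$$

### C. Problem Statement

Given $s$ and $\epsilon\in(0,1/2)$, an algorithm lists the nonzero entries of a vector $\rho'$. We call $\rho'$

- an *additive estimate* if $\rho_t-\epsilon\le\rho'_t\le\rho_t$ for all $t$;
- a *coarse estimate* if $\rho_t/2-\epsilon\le\rho'_t\le\rho_t$ for all $t$.

A coarse estimate suffices for threshold clustering, since $\{t:\rho'_t\ge\epsilon\}$ contains $\{t:\rho_t\ge4\epsilon\}$ and is contained in $\{t:\rho_t\ge\epsilon\}$. An additive estimate also orders correctly any two nodes whose scores differ by more than $\epsilon$.

As in [1], the attributes may be preprocessed once for all seeds. The graph is accessed by asking for the degree or the $i$-th neighbor of a node. Adjacency lists are sorted by increasing degree, as in [4], which takes $O(m)$ time to arrange. Arithmetic operations and random draws have unit cost.

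## III. Solution Overview

### A. Why Truncation Fails

Theorem V.4 of [1] states that, when its factorization of $S$ is exact, LACA has error at most $(1+\sum_id(i)\max_jS_{ij})\epsilon$. However, LACA evaluates $\phi_j$ only where its estimate of $\pi_j$ is nonzero, and $\phi_j$ can be large elsewhere.

**Proposition III.1.** *For every $\epsilon$, there is a cycle with two attributes on which this bound equals $5\epsilon$, while the error of LACA is at least $(1-\alpha)^2/2$.*

All proofs are in the Appendix. The proposition does not affect the running time or the experiments of LACA. It shows that an accurate algorithm must follow attribute similarity to distant nodes, so we need to know how many such nodes matter.

### B. A Norm Inequality for the SNAS

**Theorem III.2.** *Every row $i$ of $S$ satisfies*
$$\sum_jS_{ij}^{4/3}\le1\qquad\text{and}\qquad\sum_jS_{ij}\le k^{1/4}.$$

**An Extremal Example.** Give $h$ nodes the attributes $e_1,\dots,e_h$, and give one further node the attribute $h^{-1/2}(e_1+\dots+e_h)$. Under cosine similarity, the row of this last node has $h$ entries equal to
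$$\frac{h^{-1/4}}{1+\sqrt h}=(1-o(1))\,h^{-3/4}.$$
With $k=h$, both inequalities are asymptotically tight, including their constants. Positive semidefiniteness is essential: if $F$ is the identity plus the adjacency matrix of a star, one row has $n-1$ entries of order $n^{-1/2}$.

**Corollary III.3.** *For every seed, at most $\Gamma\min\{\epsilon^{-4/3},k^{1/4}/\epsilon\}$ nodes have $\rho_t\ge\epsilon$.*

To treat both inequalities together, let $(p,B)$ be either $(4/3,1)$ or $(1,k^{1/4})$, and put
$$N(\tau)=B\tau^{-p}.$$
Call a vector $a\ge0$ *admissible* if $\sum_ja_j^p\le B$. The rows and columns of $S$ are admissible, and so is their convex combination $\phi$. For admissible $a$ and weights $w\ge0$ with $\sum_jw_j\le1$, Hölder's inequality gives
$$\|w\|_\infty\le\frac1{N(\tau)}\quad\Longrightarrow\quad\sum_jw_ja_j\le\Big(\sum_jw_ja_j^p\Big)^{1/p}\le\tau.\tag{2}$$

### C. A Three-Step Framework

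CABE follows the same order of computation as LACA. Step 1 finds a sparse vector $x$ such that $Sx$ is close to $\phi$. Step 2 approximates $Sx$ wherever it is large. Step 3 applies $P$ repeatedly and sums the results.

The extremal example suggests where the exponent $8/5$ comes from. A seed can give $M$ nodes a value of about $M^{-3/4}$. Consider $M$ targets of degree $M$, each adjacent to a random half of these nodes. Their scores fluctuate by about $M^{-3/4}M^{-1/2}=M^{-5/4}$. A constant fraction of the $M^2$ edges must therefore be read until $M$ reaches $\epsilon^{-4/5}$. Section VI makes this rigorous, and Sections IV and V show that no instance is substantially harder.

## IV. Sparse Diffusion Algorithms

We use the parameters
$$L=\Big\lceil\log_{1/\alpha}\frac2\epsilon\Big\rceil,\qquad\lambda=\frac\epsilon{10L},\qquad b=C\ln\frac{2\Gamma}\epsilon,\qquad\eta=\frac\lambda{4b^2(L+1)},$$
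where $C\ge3$ is a sufficiently large constant. The relative slack is $\xi=0$ in *additive mode* and $\xi=1/(4L+4)$ in *coarse mode*.

The threshold between small and large values is $\tau_*=(B\eta^2)^{1/(2+p)}\ge\eta$. It satisfies
$$N(\tau_*)=\frac{\tau_*^2}{\eta^2},\qquad N(\tau_*)^2=\begin{cases}\eta^{-8/5}&\text{if }p=4/3,\\ k^{1/3}\eta^{-4/3}&\text{if }p=1.\end{cases}\tag{3}$$

### A. Diffusing from the Seed

For $\theta\in(0,1]$, the push procedure of [2] (GreedyDiffuse in [1]) uses $O(1/\theta)$ operations to find sparse vectors $q,r\ge0$ with
$$\pi=q+\Pi^\top r,\qquad r_v<\theta d(v)\ \text{ for all }v.$$
We separate the walks of length zero by writing
$$\pi=x^\circ+z,\qquad x^\circ=q+(1-\alpha)r,\qquad z=\alpha P^\top\Pi^\top r.\tag{4}$$
The mass $\|z\|_1=\alpha\|r\|_1$ is known. To sample a node in proportion to $z$, draw a node in proportion to $r$, run an RWR from it, and take one more step.

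In additive mode, Step 1 takes $\theta=\gamma^{-1/3}\eta^{4/3}$ and draws $J=\lceil1/\theta\rceil$ such samples. It forms $x$ by adding $\|z\|_1/J$ to $x^\circ$ at each sample. In coarse mode, $x$ is simply the empirical distribution of $J=\lceil1/\eta\rceil$ RWR endpoints from $s$. In both modes, $x$ is a probability vector.

**Lemma IV.1.** *For every $\theta$, we have $\|z\|_\infty\le\sqrt{\theta\gamma}$. In either mode, with probability at least $1-8e^{-b}/\eta$, every node $t$ satisfies $|(Sx)_t-\phi_t|\le\xi\phi_t+\lambda$.*

### B. The CappedAverage Approach

Steps 2 and 3 both compute weighted averages
$$y_t=\sum_jw_{tj}a_{tj},\qquad\sum_jw_{tj}\le1,$$
of nonnegative values. We call $j$ a source and $t$ a target. The *attribute step* computes $Sx$, with $w_{tj}=x_j$ and $a_{tj}=S_{tj}$. A *graph step* computes $Pg$, with $w_{tj}=P_{tj}$ and $a_{tj}=g_j$.

Algorithm 1 rounds small terms at random, to a quantum that depends on the value and on a cap $c\ge\eta$. It then lowers the result by the map
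$$\mathsf{shrink}(Y)=(Y-\lambda)_+/(1+\xi).$$
The output is thus an underestimate, which lets us bound later work in terms of the exact vectors.

> **Algorithm 1: CappedAverage**
>
> **Input:** weights $w$, values $a$, cap $c$. **Output:** a sparse vector $y'$.
>
> 1. Set $Y\gets0$, and define $\Delta_{tj}=\eta^2/\min\{a_{tj},c\}$.
> 2. For each source $j$ in the support of $x$ or $g$, draw an independent uniform $U_j\in(0,1)$.
> 3. For each pair $(t,j)$ with $a_{tj}\ge\eta$ and $w_{tj}a_{tj}/\Delta_{tj}\ge U_j$, add $\max\{w_{tj}a_{tj},\Delta_{tj}\}$ to $Y_t$.
> 4. Return $y'=\mathsf{shrink}(Y)$.

We call each addition in Line 3 a *message*. The recipients of a source form a prefix of its sorted adjacency list, or of its column of $S$ in decreasing order. Hence the number of operations is linear in the number of sources and messages. Scanning a sorted list against one random threshold is due to Wang et al. [4].

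**Lemma IV.2.** *Suppose that one of the following holds:*

1. *the mode is coarse and $c=\eta$;*
2. *the mode is additive and $c=\infty$;*
3. *the mode is additive, $c=\tau_*$, and $(a_{tj})_j$ is admissible for every $t$.*

*Let $Q$ be the expected number of messages. With probability at least $1-8e^{-b}Q$, every target satisfies $(1-2\xi)y_t-3\lambda\le y'_t\le y_t$.*

### C. The Volume of Large Entries

The cap $\tau_*$ prevents a large entry of $\phi$ from scanning a very long adjacency list. It is valid only for admissible values, and $P\phi$ need not be admissible. The next lemma shows that no cap is needed after the first graph step.

**Lemma IV.3.** *For all $\tau>0$ and $\ell\ge1$,*
$$\mathsf{vol}\{t:(P^\ell\phi)_t\ge2\tau\}\le\gamma N(\tau)^2 .$$

## V. The CABE Approach

### A. Construction of the Attribute Index

The index stores, for each node $j$, the entries $S_{tj}\ge\eta$ in decreasing order. It uses neither the edges nor the seed.

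**Lemma V.1.** *The index has at most $\min\{n/\eta,\,k/\eta^2\}$ entries. Apart from sorting, it can be built from $O(n^2)$ similarity evaluations in general, and in $O(nd+dk^2/\eta^2)$ time for cosine similarity.*

This is more than the $O(nd)$ preprocessing of LACA, although for cosine similarity the extra term does not depend on $n$. Our optimality claims concern the online stage.

### B. Complete Algorithm and Analysis

Algorithm 2 uses the caps $(c_1,c_2)=(\tau_*,\infty)$ in additive mode and $(c_1,c_2)=(\eta,\eta)$ in coarse mode. It chooses the pair $(p,B)$ that minimizes $N(\tau_*)$ or $N(\eta)$, respectively.

> **Algorithm 2: CABE**
>
> **Input:** graph $G$, attribute index, seed $s$, error $\epsilon$, mode. **Output:** $\rho'$.
>
> 1. Compute $x$ as in Section IV-A.
> 2. Approximate $Sx$ by Algorithm 1 with cap $c_1$. Apply $\mathsf{shrink}$ once more to obtain $g^{(0)}$.
> 3. For $\ell=0,\dots,L-2$, approximate $Pg^{(\ell)}$ by Algorithm 1, with cap $c_1$ if $\ell=0$ and $c_2$ otherwise. Multiply the result by $\alpha$ to obtain $g^{(\ell+1)}$.
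> 4. Return $\rho'=(1-\alpha)\sum_{\ell<L}g^{(\ell)}$.

**Theorem V.2.** *For every seed, with probability at least $9/10$, CABE in additive mode returns an additive estimate in time*
$$\tilde O\big(\Gamma\min\{\epsilon^{-8/5},\,k^{1/3}\epsilon^{-4/3}\}\big).$$
*With probability at least $9/10$, CABE in coarse mode returns a coarse estimate in time $\tilde O(\Gamma\min\{\epsilon^{-4/3},k^{1/4}\epsilon^{-1}\})$.*

Entrywise medians of independent runs amplify the success probability.

### C. A Deterministic Variant

Choose $(p,B)$ to minimize $N(\eta)$. In Step 1, take $\theta=1/(\gamma N(\eta)^2)$ and $x=x^\circ$. Omit all sampling and shrinking, and add only the following terms $w_{tj}a_{tj}$.

- In the attribute step and the first graph step, add those with $a_{tj}\ge\eta$ and $w_{tj}\ge1/N(\eta)$.
- In later graph steps, add those with $a_{tj}\ge2\eta$.

**Theorem V.3.** *This variant returns an additive estimate in time $\tilde O(\Gamma\min\{\epsilon^{-8/3},k^{1/2}\epsilon^{-2}\})$.*

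## VI. Lower Bounds

### A. The Hard Instances

**Basic Idea.** We place the extremal attributes of Section III-B on a 2-lift [7] of a complete bipartite graph. Each query reveals at most one sign of the lift, while the BDD reveals the row sums of the sign matrix.

**Details.** Let $h,\kappa,M$ be positive integers with $2h$ dividing $M$, and let $\Sigma\in\{\pm1\}^{\kappa M\times M}$. The graph $G_\Sigma$ has a seed $s$, nodes $u_i^\pm$ for $i\le M$, and nodes $t_j^\pm$ for $j\le\kappa M$. The seed is adjacent to every $u_i^\pm$. If $\Sigma_{ji}=1$, we add the edges $t_j^+u_i^+$ and $t_j^-u_i^-$. Otherwise we add $t_j^+u_i^-$ and $t_j^-u_i^+$.

The graph is connected, and the three types of nodes have degrees $2M$, $\kappa M+1$, and $M$. Its degree ratio is therefore at most $\kappa+1$. We order adjacency lists by index, with $s$ last. They are then sorted by degree, and each query depends on at most one entry of $\Sigma$.

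The attributes lie in $\mathbb R^{h+1}$ and do not depend on $\Sigma$. Each of $e_1,\dots,e_h$ is given to $M/h$ of the nodes $u_i^+$. The seed has attribute $h^{-1/2}(e_1+\dots+e_h)$, and all other nodes have $e_{h+1}$. We use cosine similarity.

**Lemma VI.1.** *Let $M\ge4/(1-\alpha)^2$ and $y_j=\rho_{t_j^+}-\rho_{t_j^-}$. Then*
$$(I-\alpha^2H)\,y=\chi\,\Sigma\mathbf 1,\qquad H=\frac{\Sigma\Sigma^\top}{M(\kappa M+1)},$$
*where $\|H\|_2<1$, and $\chi\ge\alpha(1-\alpha)^2h^{1/4}/(4M^2)$ does not depend on $\Sigma$.*

### B. Optimality of CABE

**Theorem VI.2.** *There is $\epsilon_0>0$, depending only on $\alpha$, such that the following holds for all $\epsilon\le\epsilon_0$, $d\ge2$, and $\Gamma\ge2$. Consider cosine similarity with $d$ nonnegative attributes, on graphs of arbitrary size with degree ratio at most $\Gamma$. Allow unlimited preprocessing of the attributes. In the worst case:*

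1. *Every coarse estimate has $\Omega(\Gamma\min\{\epsilon^{-4/3},d^{1/4}\epsilon^{-1}\})$ nonzero entries.*
2. *Achieving $\|\rho'-\rho\|_\infty\le\epsilon$ with probability $2/3$ requires $\Omega(\Gamma\min\{\epsilon^{-8/5},d^{1/3}\epsilon^{-4/3}\})$ queries.*
3. *Achieving it deterministically requires $\Omega(\Gamma\min\{\epsilon^{-8/3},d^{1/2}\epsilon^{-2}\})$ queries.*

Together with Theorems V.2 and V.3, this establishes Table I. The proof of the first part also shows that Corollary III.3 is tight up to a constant.

## VII. Related Work

### A. Local Clustering with Attributes

The closest work is [1], from which we take the BDD, the SNAS, and the order of the three steps. Without attributes, the BDD is a variant of CoSimRank [8]. Other local methods use side information to set the strengths of existing edges [9], [10], so their mass still travels only along edges. Kannan et al. [11] locate large attention scores using leverage scores, whose sum is bounded by the dimension. The counting in Lemma V.1 is similar in spirit. We know of no earlier statement of Theorem III.2.

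### B. Local Estimation of Random Walk Scores

For a single RWR vector, Monte Carlo sampling achieves additive error $\epsilon$ in $\tilde O(\epsilon^{-2})$ time, which is optimal on directed graphs [12]. Wei, Wen, and Yang [5] obtain $\tilde O(\sqrt{d_{\max}}/\epsilon)$ on undirected graphs with maximum degree $d_{\max}$. Recent work gives tight bounds for thresholded relative error [13] and nearly optimal algorithms for degree-normalized error [14]. These results concern rows, columns, or entries of $\Pi$. They do not cover the dense middle factor of the BDD, which can increase total mass.

Several of our tools come from this literature. Step 1 is the push-then-sample scheme of FORA [3], including its exact treatment of walks of length zero. Algorithm 1 adapts randomized backward search [4], with different quanta. The convex potential behind Lemma IV.3 is a form of the monotonicity used by Lovász and Simonovits [6].

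## VIII. Conclusion

We have shown that the BDD can be computed at a cost independent of the graph size for fixed $\Gamma$, and we have determined that cost up to logarithmic factors. The exponents $4/3$, $8/5$, and $8/3$ all derive from one sharp inequality for the SNAS. The results are theoretical, and we have not compared the clustering quality of CABE with that of LACA. It remains open whether the same online bounds can be reached with $O(nd)$ attribute preprocessing, and how the optimal cost behaves as $\alpha\to1$.

## Appendix: Theoretical Proofs

### 1) Proof of Proposition III.1

On an even cycle, give the seed $s$ and its antipode $t$ the attribute $e_1$, and give all other nodes $e_2$. Under cosine similarity, $S$ has two constant blocks, with entries $1/2$ and $1/(n-2)$. It has rank two, so the factorization in LACA is exact. The stated bound is $(1+2+2)\epsilon$, and
$$\rho_t\ge\Pi_{tt}S_{ts}\Pi_{ss}\ge(1-\alpha)^2/2 .$$
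The two diffusions of LACA make $O(1/\epsilon)$ pushes along edges, and its middle step does not enlarge the support. Its output thus vanishes beyond $O(1/\epsilon)$ hops from $s$. For large $n$, this gives $\rho'_t=0$. ∎

### 2) Proof of Theorem III.2 and Corollary III.3

The eigenvalues of $S$ lie in $[0,1]$, so $S-S^2$ is positive semidefinite. This fact and the definition of $S$ give, respectively,
$$\sum_jS_{ij}^2\le S_{ii}=\frac1{R_i},\qquad\sum_jS_{ij}\sqrt{R_j}=\sqrt{R_i}.\tag{5}$$
By Hölder's inequality,
$$\sum_jS_{ij}^{4/3}R_j^{1/3}\le\Big(\sum_jS_{ij}\sqrt{R_j}\Big)^{2/3}\Big(\sum_jS_{ij}^2\Big)^{1/3}\le1 .$$
Since $R_j\ge1$, the first claim follows. A second application gives
$$\sum_jS_{ij}\le\Big(\sum_jS_{ij}^{4/3}R_j^{1/3}\Big)^{3/4}\Big(\sum_j\frac1{R_j}\Big)^{1/4}\le k^{1/4}.$$

For the corollary, $\Pi$ is stochastic, so Jensen's inequality gives $\sum_t\rho_t^p\le\sum_{t,j}\Pi_{tj}\phi_j^p\le\Gamma B$. Hence at most $\Gamma B\epsilon^{-p}$ entries reach $\epsilon$, for either pair $(p,B)$. ∎

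### 3) A Concentration Bound

The following form of the exponential moment bound avoids a factor of $n$ in union bounds.

**Lemma A.1.** *Let each $Y_t$ be a nonnegative constant plus a sum of independent variables in $[0,\eta]$, and let $\mu_t=\mathbb EY_t$. Suppose that $\operatorname{Var}Y_t\le2\eta^2$ in additive mode, or $\operatorname{Var}Y_t\le\eta\mu_t$ in coarse mode. Then $|Y_t-\mu_t|\le\xi\mu_t+\lambda$ for all $t$, except with probability at most $8e^{-b}\eta^{-2}\sum_t\operatorname{Var}Y_t$.*

*Proof.* Fix $t$. Put $\nu=2\eta$ in additive mode and $\nu=\sqrt{\eta(\mu_t+\eta)}$ in coarse mode. Then $\nu\ge\eta$ and $V=\operatorname{Var}Y_t/\nu^2\le1$. Applying $e^u\le1+u+u^2$, valid for $|u|\le1$, to each centered summand gives
$$\mathbb E\cosh\frac{Y_t-\mu_t}\nu-1\le e^V-1\le2V .$$
Since $\cosh b-1\ge e^b/4$, Markov's inequality yields $\Pr[|Y_t-\mu_t|>b\nu]\le8e^{-b}V$.

In additive mode, $b\nu\le\lambda$. In coarse mode,
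$$b\nu\le\xi(\mu_t+\eta)+\frac{b^2\eta}{4\xi}\le\xi\mu_t+\lambda .$$
Summing the failure probabilities over $t$ proves the claim. No independence between different $Y_t$ is used. ∎

### 4) Proof of Lemma IV.1

Let $f=\Pi^\top r$. The degree vector is fixed by $\Pi^\top$, so $f_u\le\theta d(u)$. Also $\|f\|_1\le1$. By Cauchy–Schwarz and Eq. (1) with $\ell=0$,
$$z_v\le\sum_{u\sim v}\frac{f_u}{d(u)}\le\sqrt\theta\sum_{u\sim v}\sqrt{\frac{f_u}{d(u)}}\le\sqrt\theta\,\Big(\sum_{u\sim v}\frac1{d(u)}\Big)^{1/2}\le\sqrt{\theta\gamma}.$$

In either mode, each sample contributes a value in $[0,1/J]\subseteq[0,\eta]$ to $(Sx)_t$. By Eq. (5), the rows and columns of $S$ have Euclidean norm at most one. In additive mode, therefore,
$$\operatorname{Var}(Sx)_t\le\frac1J\sum_vz_vS_{tv}^2\le\theta\sqrt{\theta\gamma}=\eta^2 .$$
In coarse mode, $\operatorname{Var}(Sx)_t\le J^{-1}\sum_v\pi_vS_{tv}^2\le\eta\phi_t$. In both modes, summing the middle expression over $t$ gives at most $1/J\le\eta$. Since $\mathbb E\,Sx=\phi$, Lemma A.1 applies. ∎

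### 5) Proof of Lemma IV.2

Each pair with $a_{tj}\ge\eta$ contributes $w_{tj}a_{tj}$ in expectation. Hence $\mu_t=\mathbb EY_t$ lies in $[y_t-\eta,y_t]$.

A contribution is random only if $w_{tj}a_{tj}<\Delta_{tj}$. It then equals $\Delta_{tj}\le\eta$ with probability $w_{tj}a_{tj}/\Delta_{tj}$, and zero otherwise. Its variance is at most $w_{tj}a_{tj}\Delta_{tj}$, which is at most $\eta^2$ times the probability of a message. Thus $\sum_t\operatorname{Var}Y_t\le\eta^2Q$. For a fixed target, the contributions use distinct $U_j$ and are independent.

We now check the variance condition of Lemma A.1.

1. If $c=\eta$, then $\Delta_{tj}=\eta$, so $\operatorname{Var}Y_t\le\eta\mu_t$.
2. If $c=\infty$, then $a_{tj}\Delta_{tj}=\eta^2$, so $\operatorname{Var}Y_t\le\eta^2\sum_jw_{tj}\le\eta^2$.
3. If $c=\tau_*$, the pairs with $a_{tj}\le\tau_*$ contribute variance at most $\eta^2$, as in case 2. A random pair with $a_{tj}>\tau_*$ has $\Delta_{tj}=\eta^2/\tau_*$ and $w_{tj}<\eta^2/\tau_*^2=1/N(\tau_*)$. By Eq. (2), the sum of $w_{tj}a_{tj}$ over these pairs is at most $\tau_*$. They therefore add variance at most $\eta^2$.

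With the claimed probability, $|Y_t-\mu_t|\le\xi\mu_t+\lambda$ for all $t$. In that event $y'_t\le\mu_t\le y_t$, and
$$y'_t\ge\frac{(1-\xi)\mu_t-2\lambda}{1+\xi}\ge(1-2\xi)y_t-3\lambda .\qquad∎$$

### 6) Proof of Lemma IV.3

Let $g=P\phi$. By Eq. (2), $g_t>\tau$ implies $d(t)<N(\tau)$. Jensen's inequality and Eq. (1) give $\sum_tg_t^p\le\gamma B$. Define $\Psi(f)=\sum_td(t)(f_t-\tau)_+$. Then
$$\Psi(g)\le N(\tau)\sum_{t:g_t>\tau}g_t\le N(\tau)\,\tau^{1-p}\gamma B=\gamma\tau N(\tau)^2 .$$
By convexity, $\Psi(Pf)\le\sum_t\sum_{j\sim t}(f_j-\tau)_+=\Psi(f)$. Hence $\Psi(P^\ell\phi)\le\gamma\tau N(\tau)^2$ for all $\ell\ge1$. Each node with value at least $2\tau$ contributes at least $\tau d(t)$ to this potential. ∎

### 7) Proof of Lemma V.1

The size bounds follow from $\mathbf 1^\top S\mathbf 1\le n$ and $\|S\|_F^2\le\operatorname{tr}S\le k$. In general, we evaluate all of $F$.

For cosine similarity, $R_i$ is the inner product of the $i$-th attribute vector with the sum of all attribute vectors. All $R_i$ can thus be found in $O(nd)$ time. Since $F_{ij}\le1$, an entry $S_{ij}\ge\eta$ requires $R_iR_j\le\eta^{-2}$. At most $\eta^{-2}\sum_{i,j}(R_iR_j)^{-1}\le k^2/\eta^2$ pairs satisfy this condition. We enumerate them after sorting the $R_i$, and evaluate each in $O(d)$ time. ∎

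### 8) Proof of Theorem V.2

Say that a stage *succeeds* if the accuracy conclusion of Lemma IV.1 or IV.2 holds for it.

**Accuracy.** Suppose that Step 1 and the attribute step succeed. The output $y'$ of the latter satisfies
$$(1-2\xi)(1-\xi)\phi-4\lambda\le y'\le(1+\xi)\phi+\lambda .$$
Hence $(1-2\xi)^2\phi-5\lambda\le g^{(0)}\le\phi$. In particular $g^{(0)}$ is admissible, so Lemma IV.2 applies to the first graph step as well as to the attribute step.

A successful graph step turns an additive loss $E$ into at most $\alpha(E+3\lambda)$. By induction, as long as all stages succeed,
$$(1-2\xi)^{\ell+2}\alpha^\ell P^\ell\phi-\frac{5\lambda}{1-\alpha}\le g^{(\ell)}\le\alpha^\ell P^\ell\phi.\tag{6}$$
Since $\phi\le1$, the terms of $\rho$ with $\ell\ge L$ total at most $\alpha^L\le\epsilon/2$. Also $5L\lambda=\epsilon/2$. Summing Eq. (6) gives
$$(1-2\xi)^{L+1}\rho-\epsilon\le\rho'\le\rho .$$
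The leading factor is $1$ in additive mode and at least $1/2$ in coarse mode.

**Messages.** Condition on any history in which all earlier stages succeeded. We claim that the current call satisfies
$$\sum_{t,j}w_{tj}a_{tj}^p\le\gamma B.\tag{7}$$
In the attribute step, the sum is $\sum_jx_j\sum_tS_{tj}^p\le B$. In a graph step, Eq. (6) and Jensen's inequality give $(g^{(\ell)})^p\le\alpha^\ell P^\ell(\phi^p)$. The sum is then at most $\alpha^\ell\mathbf 1^\top P^{\ell+1}(\phi^p)\le\gamma B$ by Eq. (1).

A pair with weight $w$ and value $a$ sends a message with probability at most $wa\min\{a,c\}/\eta^2$. For a finite cap, $a\min\{a,c\}\le a^pc^{2-p}$, so Eq. (7) yields
$$Q\le\gamma Bc^{2-p}/\eta^2 .$$
This equals $\gamma N(\eta)$ for $c=\eta$. By Eq. (3), it equals $\gamma N(\tau_*)^2$ for $c=\tau_*$.

The cap $c=\infty$ is used only when $\ell\ge1$. By Eq. (6) and Lemma IV.3, sources with $g^{(\ell)}_j\ge2\tau_*$ have at most $\gamma N(\tau_*)^2$ incident edges. For the remaining sources, $a^2\le a^p(2\tau_*)^{2-p}$. By Eq. (7), they send at most $2\gamma N(\tau_*)^2$ messages in expectation.

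Thus every call has $Q\le3\gamma W$, where $W=N(\tau_*)^2$ in additive mode and $W=N(\eta)$ in coarse mode.

**Probability and time.** The choice of $(p,B)$ ensures $W\le\eta^{-2}$. There are $L+1$ stages, so the probability that any fails is at most $24(L+1)\gamma\eta^{-2}e^{-b}$. This is below $1/20$ for a large enough constant $C$.

Step 1 takes $O(\gamma W)$ expected operations, since $W\ge\eta^{-4/3}$ in additive mode and $W\ge1/\eta$ in coarse mode. Each source of a call was created by the preceding stage. Hence the expected number of operations, counted through the first failing stage if there is one, is $O(L\gamma W)$. We stop the algorithm at 20 times this bound, which adds at most $1/20$ to the failure probability. Balanced search trees for the sparse vectors add a logarithmic factor. Finally, $1/\eta=\tilde O(1/\epsilon)$, so Eq. (3) and the definition of $N$ give the stated bounds. ∎

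### 9) Proof of Theorem V.3

Lemma IV.1 gives $\|z\|_\infty\le1/N(\eta)$. By Eqs. (2) and (4), $0\le\phi-Sx\le\eta$.

In the attribute step and the first graph step, the omitted values below $\eta$ lose at most $\eta$ per target. By Eq. (2), so do the omitted weights below $1/N(\eta)$. Each later step loses at most $2\eta$. No step overestimates. Hence Eq. (6) holds with $\xi=0$, and both accuracy and Eq. (7) follow as before.

In the first two calls, each retained pair has $w_{tj}a_{tj}^p\ge\eta^p/N(\eta)$. By Eq. (7), there are at most $\gamma N(\eta)^2$ such pairs, and they form prefixes of the sorted lists. Lemma IV.3 with $\tau=\eta$ gives the same bound for each later call. Step 1 also takes $O(\gamma N(\eta)^2)$ operations. ∎

### 10) Proof of Lemma VI.1

At odd times, the walk from $s$ is uniform on the $u$-nodes. At positive even times, it is at $s$ with probability $1/(\kappa M+1)$ and is otherwise uniform on the $t$-nodes. So $\pi$ and $\phi$ do not depend on $\Sigma$. Let $\pi_U\le1/(2M)$ be the common value of $\pi$ on the $u$-nodes. Its value on the $t$-nodes is $\alpha M\pi_U/(\kappa M+1)\le\pi_U$, and $\pi_s\ge1-\alpha$.

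On the nodes with attribute $e_{h+1}$, the matrix $S$ takes a uniform average. Hence $\phi$ is constant there and at most $\pi_U$. For the other nodes,
$$R_s=1+\frac M{\sqrt h}\le\frac{2M}{\sqrt h},\qquad R_{u_i^+}=\frac Mh+\frac1{\sqrt h}\le\frac{2M}h .$$
Thus $S_{u_i^+,s}\ge h^{1/4}/(2M)$. The entries of row $u_i^+$ on nodes with the same attribute sum to $(1+\sqrt h/M)^{-1}\ge1-M^{-1/2}$. The difference $\beta=\phi_{u_i^+}-\phi_{u_i^-}$ is independent of $i$ and satisfies
$$\beta\ge\frac{(1-\alpha)h^{1/4}}{2M}-\frac1{2M^{3/2}}\ge\frac{(1-\alpha)h^{1/4}}{4M}.$$

Put $v_i=\rho_{u_i^+}-\rho_{u_i^-}$, and take differences in $\rho=(1-\alpha)\phi+\alpha P\rho$. The contribution of the seed cancels, leaving
$$y=\frac\alpha M\Sigma v,\qquad v=(1-\alpha)\beta\mathbf 1+\frac\alpha{\kappa M+1}\Sigma^\top y .$$
Substitution gives the claimed equation with $\chi=\alpha(1-\alpha)\beta/M$. Finally, $\|\Sigma\|_F^2=\kappa M^2$ implies $\|H\|_2<1$. ∎

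### 11) Proof of Theorem VI.2

**Parameters.** Let $\kappa=\lfloor\Gamma\rfloor-1$ and $\epsilon'=192\epsilon/(\alpha(1-\alpha)^2)$. Take $\zeta=1$ for parts 1 and 3, and $\zeta=3/2$ for part 2. Set
$$h=\min\big\{d-1,\ \lfloor(\epsilon')^{-4/(4\zeta-1)}\rfloor\big\},\qquad M_0=(h^{1/4}/\epsilon')^{1/\zeta},\qquad M=2h\lfloor M_0/h\rfloor .$$
For small $\epsilon_0$, we have $1\le h\le M_0\le M\le2M_0$, and $M$ exceeds any prescribed constant. Since $2^\zeta<3$, Lemma VI.1 gives
$$\chi M^{2-\zeta}\ge16\epsilon.\tag{8}$$
For $\zeta=1$, we have $M=\Theta(\min\{\epsilon^{-4/3},d^{1/4}\epsilon^{-1}\})$. For $\zeta=3/2$, we have $M^2=\Theta(\min\{\epsilon^{-8/5},d^{1/3}\epsilon^{-4/3}\})$. It therefore suffices to force $\kappa M$ output entries in part 1, and more than $\kappa M^2/2$ queries in parts 2 and 3.

**Part 1.** Let $\Sigma$ be all ones. Then $\Sigma\mathbf 1=M\mathbf 1$ is an eigenvector of $H$ with eigenvalue in $[0,1)$. Hence $\rho_{t_j^+}\ge y_j\ge\chi M\ge16\epsilon$ for all $j$. Every coarse estimate is nonzero on these $\kappa M$ nodes.

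**Part 2.** Draw $\Sigma$ uniformly at random, and consider an algorithm that makes at most $\kappa M^2/2$ queries. We have
$$\mathbb E\|\Sigma^\top\Sigma\|_F^2=M(\kappa M)^2+M(M-1)\kappa M\le2\kappa^2M^3,$$
so $\mathbb E\|H\|_F^2\le2/M$. Also $\mathbb E\|\Sigma\mathbf 1\|_2^2=\kappa M^2$. By Markov's inequality, except with probability $1/100+O(1/M)$, both $\|H\|_2\le1/100$ and $\|\Sigma\mathbf 1\|_2\le10\sqrt\kappa M$. In that event, Lemma VI.1 yields
$$\|y/\chi-\Sigma\mathbf 1\|_2\le\tfrac1{99}\|\Sigma\mathbf 1\|_2\le\sqrt\kappa M/8 .$$

Let $y'_j=\rho'_{t_j^+}-\rho'_{t_j^-}$. If the output is correct, then $\|y'-y\|_\infty\le2\epsilon\le\chi\sqrt M/8$ by Eq. (8). The two events together imply
$$\|y'/\chi-\Sigma\mathbf 1\|_2\le\sqrt\kappa M/4.\tag{9}$$

We show that Eq. (9) is unlikely. Condition on the algorithm's random choices and on the answers it receives. This fixes $y'$, while the unread signs remain independent and uniform. Let $m_j$ be the number of unread signs in row $j$, so that $\sum_jm_j\ge\kappa M^2/2$.

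Take two independent completions $\Sigma'$ and $\Sigma''$, and let $X=\|(\Sigma'-\Sigma'')\mathbf 1\|_2^2$. If both completions satisfy Eq. (9), then $X\le\kappa M^2/4$. The coordinates of $(\Sigma'-\Sigma'')\mathbf 1$ are independent, and the $j$-th is a sum of $2m_j$ independent signs. Therefore
$$\mathbb EX=2\sum_jm_j\ge\kappa M^2,\qquad\operatorname{Var}X\le\sum_j2(2m_j)^2\le8\kappa M^3 .$$
Chebyshev's inequality gives $\Pr[X\le\kappa M^2/4]\le15/M$. A single completion thus satisfies Eq. (9) with probability at most $\sqrt{15/M}$.

The algorithm's success probability over the random $\Sigma$ is at most $1/100+O(M^{-1/2})<2/3$. Hence it is below $2/3$ on some fixed $\Sigma$.

**Part 3.** Run a deterministic algorithm on the all-ones matrix, and suppose that it makes at most $\kappa M^2/2$ queries. Some row $j$ then has at least $M/2$ unread signs. Flip exactly $M/2$ of them. The algorithm returns the same output on the new instance.

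In the new instance, $\Sigma\mathbf 1=M(\mathbf 1-e_j)$ and $\Sigma^\top(\mathbf 1-e_j)=(\kappa M-1)\mathbf 1$. So $\mathbf 1-e_j$ is an eigenvector of $H$, and Lemma VI.1 gives $y_j=0$. In the original instance, $y_j\ge16\epsilon$ by part 1. A correct output determines $y_j$ within $2\epsilon$, so the algorithm fails on at least one of the two instances. ∎
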